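# Wavelets, Entirely Monotone Regression and Small Balls of the Brownian Sheet

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that

$$Y_t=f(t)+z_t$$

is observed at the $n$ points of a regular dyadic grid in $[0,1]^d$. Here $d\ge2$ is fixed, the errors are i.i.d. Gaussian, and $f$ is entirely monotone with total increase at most $C$, so that its tensor Haar wavelet coefficients are non-negative. We prove that the minimax mean squared error has exact order $n^{-2/3}(\log n)^{(2d-1)/3}$, matching the known upper bound for least squares. The best coordinatewise Haar shrinkage has order $n^{-2/3}(\log n)^{d-1}$, and so is not rate optimal when $d\ge3$.

The lower bound comes from exponentiating a Gaussian wavelet series. This construction also gives the order of the $L_2$ entropy of distribution functions. A refinement proves the small ball conjecture for the Brownian sheet $B$, with its constant: for every $d\ge3$,

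$$-\log P\Big\{\sup_{[0,1]^d}|B|\le\varepsilon\Big\}\sim\kappa_d\,\varepsilon^{-2}|\log\varepsilon|^{2d-1}\qquad(\varepsilon\to0).$$

The constant $\kappa_d$ is explicit, and $\kappa_3=4096/(1125\pi^4)$.

**Key Words and Phrases:** Entirely Monotone Regression; Haar Shrinkage; Minimax Rate; Metric Entropy; Brownian Sheet; Small Ball Probability.

## 1 Introduction

We study the regression model

$$Y_t=f(t)+z_t,\qquad t\in L=\{0,1/q,\dots,(q-1)/q\}^d,\tag{1}$$

where $q=2^J$, $n=q^d$, and the $z_t$ are independent $N(0,\sigma^2)$. The function $f$ belongs to

$$\mathcal D_d(C)=\{f:\ f(x)=b_0+\mu([0,x]),\ b_0\in\mathbb R,\ \mu\ge0,\ \mu([0,1]^d)\le C\}.$$

Such functions are called *entirely monotone*. The numbers $d$, $\sigma>0$ and $C>0$ are fixed, and an estimate is judged by

$$R(\hat f,f)=E\|\hat f-f\|_n^2,\qquad \|f\|_n^2=n^{-1}\sum_{t\in L}f(t)^2 .$$

For $d=1$ this is isotonic regression. Gao (1995) used the sign of the Haar coefficients of a monotone function to show that one-sided thresholding attains the optimal rate $n^{-2/3}$, as least squares (LS) does. We ask what the optimal rate is in dimension $d$, and which of the two methods attains it.

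Fang, Guntuboyina and Sen (2021) bounded the LS risk by a multiple of $n^{-2/3}(\log n)^{(2d-1)/3}$. Their minimax lower bound for general $d$ has the exponent $(2d-2)/3$. This gap is a form of an old problem in probability. Let $H_d(\varepsilon)$ be the logarithm of the $L_2$ covering number of the probability distribution functions on $[0,1]^d$. Let $B$ be the Brownian sheet, the centered Gaussian field with covariance $\prod_i\min(x_i,y_i)$, and let $\|\cdot\|$ be the supremum norm on $[0,1]^d$. For $\varepsilon\le1/2$ and a constant $A=A(d)$,

$$H_d(\varepsilon)\le A\varepsilon^{-1}|\log\varepsilon|^{d-1/2},\qquad -\log P\{\|B\|\le\varepsilon\}\le A\varepsilon^{-2}|\log\varepsilon|^{2d-1}.\tag{2}$$

The second bound is due to Dunker, Kühn, Lifshits and Linde (1999). The first is due to Blei, Gao and Li (2007), who tied the two problems together using the work of Kuelbs and Li (1993).

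Talagrand (1994) proved that the exponent $2d-1$ is sharp for $d=2$, and Temlyakov (1995) introduced Riesz products to the problem. The small ball conjecture for the sheet asserts sharpness for $d\ge3$. The best lower exponent known to us is $2d-2$ plus a small positive number; see Bilyk and Lacey (2008) and Bilyk, Lacey and Vagharshakyan (2008).

Those arguments treat every choice of wavelet coefficients. We use only typical choices, in three steps:

[1] Attach independent Gaussian coefficients to the dyadic rectangles of volume $2^{-m}$, and sum the corresponding integrated Haar functions to get a field $X$.

[2] Form the positive density $\exp(\beta X-\frac12\beta^2\operatorname{Var}X)$, with $\beta^2\asymp m^{2-d}$.

[3] Show, by a second moment calculation, that the Haar coefficients of its distribution function stay correlated with the Gaussian ones.

The density in [2] is a multiplicative chaos in the sense of Kahane (1985).

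Section 2 carries out this construction and states the minimax, entropy and small ball theorems. Section 3 compares Haar shrinkage with LS. The longer proofs are collected in Section 4. Throughout, $A$ and $c$ are positive constants that may change from line to line.

## 2 Theoretical Results

Put $\psi=1_{[1/2,1)}-1_{[0,1/2)}$. For a dyadic interval $I=[k2^{-j},(k+1)2^{-j})\subset[0,1)$ with $0\le j<J$, define

$$h_I(x)=2^{j/2}\psi(2^jx-k),\qquad \Lambda_I(x)=|I|^{-1/2}\int_x^1h_I .$$

Thus $\Lambda_I$ is a tent of height $1/2$ on $I$. Add one more symbol $*$, with $|*|=1$, $h_*=1$ and $\Lambda_*(x)=1-x$.

For $Q=(I_1,\dots,I_d)$, define $h_Q$, $\Lambda_Q$ and $|Q|$ as products over the coordinates. We say that $Q$ has *level* $j$ if $|Q|=2^{-j}$. Its *shape* is the list of its side lengths, with the stars marked. The $h_Q$ form an orthonormal basis for $\|\cdot\|_n$. Write $a_Q$ for the coefficients of $f$.

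**Lemma 1** *Let $f\in\mathcal D_d(C)$, and let $\bar\mu$ be the image of $\mu$ when each coordinate is rounded up to a multiple of $1/q$. For $Q\ne(*,\dots,*)$,*

$$a_Q=|Q|^{1/2}\int\Lambda_Q\,d\bar\mu\ \ge0 .$$

*The sum of these coefficients over any one shape of level $j$ is at most $C2^{-j/2}$.*

**Proof:** Rounding does not change $f$ on $L$. If $x$ is a multiple of $1/q$, then $q^{-1}\sum_{t\ge x}h_I(t)=\int_x^1h_I$. Multiplying over the coordinates and integrating against $\bar\mu$ gives the formula. The functions $\Lambda_Q$ of one shape add up to at most $1$. ∎

The next lemma shows how many different coefficient patterns positivity allows.

**Lemma 2** *Let $d\ge2$. There are $c>0$ and $m_0$, depending only on $d$, with the following property. If $m_0\le m\le d(J-1)/2$, then there are at least $\exp(c2^mm^{d-1})$ non-negative measures on $L$, each of mass at most $1$, whose distribution functions are at pairwise $\|\cdot\|_n$ distance at least $c\sqrt m\,2^{-m}$.*

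**Proof:** Let $\mathcal Q_m$ be the set of $Q$ of level $m$ without stars, viewed as rectangles. Their side lengths are $2^{-r_i}$, where $\sum r_i=m$ and $0\le r_i<J$. Any integers $r_1,\dots,r_{d-1}$ within $m/d^2$ of $m/d$ are allowed. Hence

$$N:=\#\mathcal Q_m\asymp2^mm^{d-1}.\tag{3}$$

Let $U$ be the uniform distribution on $L$, let $g=(g_Q)$ be standard normal in $\mathbb R^N$, and put

$$X_g=\sum_{Q\in\mathcal Q_m}g_Q\Lambda_Q,\qquad \Gamma(x,y)=\sum_{Q\in\mathcal Q_m}\Lambda_Q(x)\Lambda_Q(y),\qquad \beta^2=\tfrac12(m+1)^{2-d},$$

$$M_g(x)=\exp\{\beta X_g(x)-\tfrac12\beta^2\Gamma(x,x)\},\qquad w_Q(g)=\frac{2^m}{\beta}\int\Lambda_Q(M_g-1)\,dU .$$

Since $Eg_QM_g(x)=\beta\Lambda_Q(x)$,

$$Eg_Qw_Q=2^m\int\Lambda_Q^2\,dU\ge c_0:=12^{-d}.\tag{4}$$

The inequality holds because the trapezoid rule overestimates the integral of a convex function. Since $EM_g(x)=1$ and $EM_g(x)M_g(y)=e^{\beta^2\Gamma(x,y)}$,

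$$Ew_Q^2\le\beta^{-2}E\big(e^{\beta^2\Gamma(x,y)}-1\big),$$

where on the right $x$ and $y$ are independent and uniform on $Q\cap L$.

Let $Q$ have sides $2^{-r_i}$. Let $r_i+s_i$ be the deepest level, capped at $J$, at which $x_i$ and $y_i$ share a dyadic interval. The $s_i$ are independent, with $P\{s_i\ge k\}\le2^{-k}$. Put $s=\sum s_i$.

A rectangle of $\mathcal Q_m$ containing both points has side exponents $r_i'\le r_i+s_i$. It is determined by the $d$ non-negative integers $r_i+s_i-r_i'$, whose sum is $s$. There are also at most $(m+1)^{d-1}$ shapes in all. Therefore

$$\Gamma(x,y)\le\min(s+1,m+1)^{d-1},\qquad \beta^2\Gamma(x,y)\le(s+1)/2 .$$

Using $e^v-1\le ve^v$ and $e^{1/2}<2$, we obtain

$$Ew_Q^2\le E\big[(s+1)^{d-1}e^{(s+1)/2}\big]\le A.\tag{5}$$

Let $G_0=\{g:\langle g,w(g)\rangle\ge c_0N/2\}$. By (4), (5) and Hölder's inequality,

$$c_0N/2\le E\langle g,w\rangle1_{G_0}\le(AN)^{1/2}(3N^2)^{1/4}P(G_0)^{1/4}.$$

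So $P(G_0)$ is bounded below. By Markov's inequality there are $A_1$ and $c_1>0$, depending only on $d$, such that

$$G=G_0\cap\Big\{\|w\|_2\le A_1\sqrt N,\ \|g\|_2\le A_1\sqrt N,\ \int M_g\,dU\le A_1\Big\}$$

has probability at least $c_1$.

Put $\delta=c_0/(4A_1)$, and take a maximal $\delta\sqrt N$-separated subset $\mathcal W$ of $w(G)$. For each $g\in G$, some $w'\in\mathcal W$ has $\langle g,w'\rangle\ge c_0N/4$. A union bound gives

$$c_1\le\#\mathcal W\cdot\exp\{-c_0^2N/(32A_1^2)\}.$$

Thus $\#\mathcal W\ge e^{cN}$ for large $m$.

For each point of $\mathcal W$, choose a corresponding $g\in G$ and take the measure $A_1^{-1}M_g\,dU$. By Lemma 1 and Bessel's inequality, the squared distance between any two of the resulting distribution functions is at least $A_1^{-2}\beta^28^{-m}\delta^2N\asymp m4^{-m}$. ∎

Lemma 2 supplies the lower bounds in our first theorem. The upper bounds are the known ones quoted in Section 1.

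**Theorem 1** *For every $d\ge2$, as $\varepsilon\to0$ and $n\to\infty$,*

$$H_d(\varepsilon)\asymp\varepsilon^{-1}|\log\varepsilon|^{d-1/2},\qquad \inf_{\hat f}\sup_{f\in\mathcal D_d(C)}R(\hat f,f)\asymp n^{-2/3}(\log n)^{(2d-1)/3}.$$

**Remark:** The same proof gives the order of the small ball probability. Suppose that $\alpha$ is within $\delta\sqrt N$ of some $g\in G$. Then

$$c_0N/4\le\langle\alpha,w(g)\rangle\le 2^m\beta^{-1}(A_1+1)\|X_\alpha\|,$$

so $\|X_\alpha\|>cm^{d/2}$. By Gaussian concentration, this covers all $\alpha$ outside a set of probability $e^{-cN}$. Expanding white noise in the Haar basis writes $B$ as $2^{-m/2}X_\alpha$, with $\alpha$ standard normal, plus an independent field. Anderson's inequality now gives, for large $m$,

$$P\{\|B\|\le c2^{-m/2}m^{d/2}\}\le\exp(-c2^mm^{d-1}).$$

Hence the second bound in (2) is sharp for all $d\ge2$. Combining a second moment with concentration in this way is familiar from lower tail bounds for spin glass partition functions (Talagrand, 2003).

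For $d\ge3$ we have $\beta\to0$, and the construction can be refined until it loses nothing to first order. Let $du$ be the uniform probability on the simplex $\Delta=\{u\in[0,1]^d:\sum u_i=1\}$. The distribution function of $\max_iu_i$ is

$$F(t)=\sum_{j=0}^d(-1)^j\binom dj(1-jt)_+^{d-1}.$$

Let $t_*$ maximize $F(t)/(dt-1)$ over $(1/d,1]$; it is unique by Lemma 4 below. Define

$$I_d=(dt_*-1)^{1/3}F(t_*)^{2/3}+d^{1/3}\int_{t_*}^1F'(t)^{2/3}\,\mathrm dt .$$

**Theorem 2** *For every $d\ge3$,*

$$\lim_{\varepsilon\to0}\frac{-\log P\{\|B\|\le\varepsilon\}}{\varepsilon^{-2}|\log\varepsilon|^{2d-1}}=\kappa_d:=\frac{2^{2d-3}I_d^3}{\pi^{2d-2}\,((d-1)!)^2}.$$

For $d=3$ we have $F(t)=(3t-1)^2$ on $[1/3,1/2]$ and $F(t)=1-3(1-t)^2$ on $[1/2,1]$. This gives $t_*=2/3$, $I_3=\frac85(\frac23)^{2/3}$ and $\kappa_3=4096/(1125\pi^4)$.

Both theorems are proved in Section 4.

## 3 Comparisons with the LS Estimator

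Let $\hat f_{LS}$ minimize $\sum_t(Y_t-f(t))^2$ over all entirely monotone $f$. It does not use $C$ or $\sigma$. We quote the following result of Fang, Guntuboyina and Sen (2021).

**Lemma 3** *In model (1),*

$$\sup_{f\in\mathcal D_d(C)}R(\hat f_{LS},f)=O\big(n^{-2/3}(\log n)^{(2d-1)/3}\big).$$

*The same bound holds over the functions whose Hardy–Krause variation, anchored at $0$, is at most $C$, for LS constrained to that class.*

The empirical Haar coefficients $y_Q$ are independent $N(a_Q,\sigma^2/n)$. Call an estimator *coordinatewise* if its coefficients have the form $\hat a_Q=\delta_Q(y_Q)$. The functions $\delta_Q$ are arbitrary and may depend on $n$, $\sigma$ and $C$.

The analogue $\hat f_w$ of Gao's estimator is of this kind. It keeps the overall mean, and for the other $Q$ of level $j$ it uses

$$\hat a_Q=(y_Q-\lambda_j)_+,\qquad\lambda_j=2\sigma\sqrt{(j-m)_+/n},\qquad m=\lceil\tfrac13\log_2n\rceil.\tag{6}$$

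**Theorem 3** *For every $d\ge2$,*

$$\inf_{\hat f\ \mathrm{coordinatewise}}\ \sup_{f\in\mathcal D_d(C)}R(\hat f,f)\ \asymp\ \sup_{f\in\mathcal D_d(C)}R(\hat f_w,f)\ \asymp\ n^{-2/3}(\log n)^{d-1}.$$

The two methods therefore compare as follows.

- LS is rate optimal for every $d\ge2$, including the power of the logarithm. So is constrained LS over the Hardy–Krause ball, since that ball contains $\mathcal D_d(C)$.
- Haar shrinkage is still rate optimal for $d=2$. For $d\ge3$, every coordinatewise rule loses a factor of order at least $(\log n)^{(d-2)/3}$.
- The loss arises because the risk of a coordinatewise rule depends only on the marginal laws of the coefficients. In the proof, $2^m$ random points make about $2^mm^{d-1}$ coefficients individually hard to estimate, although the points are described by $O(2^mm)$ bits.

We close with the limits of these results. Theorem 1 gives orders and not constants. The proof of Theorem 2 needs $d\ge3$. We also do not prove the deterministic small ball inequality of Bilyk and Lacey (2008) with its conjectured exponent. That inequality concerns all coefficient vectors, whereas our argument allows an exponentially small exceptional set.

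## 4 Appendix

We use four standard facts.

**(F1)** If $X,X'$ are independent centered continuous Gaussian fields, then $P\{\|X+X'\|\le\varepsilon\}\le P\{\|X\|\le\varepsilon\}$ (Anderson, 1955).

**(F2)** Under a centered Gaussian law, closed symmetric convex sets satisfy $P(E_1\cap E_2)\ge P(E_1)P(E_2)$ (Royen, 2014). This passes to supremum norm events by approximation on finite sets.

**(F3)** Let $g$ be a standard normal vector and let $\Psi(g)$ be integrable. If $\Phi(x)\le\Psi(x')+\|x-x'\|_2^2/2$ for all $x,x'$, then $\log Ee^{\Phi(g)}\le E\Psi(g)$. This is the dual form of the transport inequality of Talagrand (1996); see Bobkov and Götze (1999).

**(F4)** A trigonometric polynomial $Z$ of degree at most $\Omega\ge2$ in each variable has Lipschitz constant at most $A\Omega\|Z\|$ (Bernstein's inequality). If $Z$ is centered Gaussian with pointwise variance at most $\rho^2$, a union bound on a grid then gives $E\|Z\|\le A\rho\sqrt{\log\Omega}$.

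**Proof of Theorem 1:** The distribution functions in Lemma 2 are constant on grid cells, so their $\|\cdot\|_n$ and $L_2$ distances agree. An atom at $(1,\dots,1)$ brings each mass up to $1$ without changing these distances. Take the largest $m$ with $c\sqrt m\,2^{-m}>2\varepsilon$, and take $J$ large. This gives the lower bound for $H_d$, and (2) gives the upper bound.

For the risk we localize the packing, as in Yang and Barron (1999). By (2), for large $m$, the distribution functions are covered by $\exp(A2^mm^{d-1}/A_2)$ balls of radius $A_2\sqrt m\,2^{-m}$. If $A_2$ is a large constant, one ball contains at least $\exp(\frac c22^mm^{d-1})$ of the functions of Lemma 2.

Multiply these functions by $C$. Their pairwise Kullback–Leibler divergences in model (1) are at most $2nC^2A_2^2m4^{-m}/\sigma^2$. Let $m$ be the least positive integer for which this is at most $\frac c82^mm^{d-1}$. Then $8^mm^{d-2}\asymp n$, so $m\le dJ/3+O(1)$ and Lemma 2 applies for large $n$. Fano's inequality bounds the minimax risk below by a multiple of

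$$m4^{-m}\asymp n^{-2/3}(\log n)^{(2d-1)/3}.$$

Lemma 3 gives the upper bound. ∎

**Proof of Theorem 2:** We first replace $B$ by a stationary field. For $j\ge1$ put $e_j(x)=\sqrt2\cos2\pi jx$ and $e_{-j}(x)=\sqrt2\sin2\pi jx$. For $k\in(\mathbb Z\setminus\{0\})^d$ and independent standard normal $g_k$, put

$$\phi_k(x)=\prod_ie_{k_i}(x_i),\qquad\omega_k=\prod_i2\pi|k_i|,\qquad S=\sum_k\omega_k^{-1}g_k\phi_k .$$

All weights $v_k$ used below depend only on $(|k_1|,\dots,|k_d|)$. For such weights,

$$\sum_k v_k\phi_k(x)\phi_k(y)=\sum_k v_ke^{2\pi ik\cdot(x-y)},$$

so the corresponding Gaussian fields are stationary on the torus.

Let $\Pi w(x)=(x-\frac12)w(1)+\int_0^1w$. The operator $\mathrm{Id}-\Pi$ takes Brownian motion to the Brownian bridge minus its mean, whose expansion is $\sum_{j\ne0}g_je_j/(2\pi|j|)$. We may therefore take $S=(\mathrm{Id}-\Pi)^{\otimes d}B$.

Then $B-S$ is a finite sum of terms, each a bounded deterministic function times either a Brownian sheet with fewer than $d$ parameters or a normal variable. By (2) and (F2), for fixed $\eta>0$,

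$$-\log P\{\|B-S\|\le\eta\varepsilon\}=O(\varepsilon^{-2}|\log\varepsilon|^{2d-3}).$$

By (F2) again,

$$P\{\|B\|\le(1+\eta)\varepsilon\}\ge P\{\|S\|\le\varepsilon\}\,P\{\|B-S\|\le\eta\varepsilon\},$$

and likewise with $B$ and $S$ exchanged. So it suffices to prove the theorem for $S$. This way of discarding a smaller field goes back to Li (1999).

Let $K\to\infty$ through the reals, and set

$$\ell=\log K,\qquad N=\frac{K\ell^{d-1}}{\pi^d(d-1)!},\qquad\varepsilon_K=\frac{I_d\sqrt{\pi N\ell}}{K}.$$

Lemmas 5 and 7 below show that, for every $\eta>0$,

$$\log P\{\|S\|\le(1+3\eta)\varepsilon_K\}\ge-(1+\eta)\tfrac\pi4I_dN-o(N),\tag{7}$$

$$\log P\{\|S\|\le\varepsilon_K\}\le-\tfrac\pi4I_dN+o(N).\tag{8}$$

Since $\ell\sim2|\log\varepsilon_K|$, we have $\frac\pi4I_dN\sim\kappa_d\varepsilon_K^{-2}|\log\varepsilon_K|^{2d-1}$. Letting $\eta\to0$ proves the theorem. ∎

For the lemmas we need to count frequencies. Induction on $d$ gives

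$$\#\{k:\omega_k\le\omega\}\le A\omega\log^{d-1}(2+\omega).\tag{9}$$

Put $\xi_k=\omega_k/K$ and $u_k=(\ell^{-1}\log|k_i|)_{i\le d}$. For each fixed $T$, we have the weak convergence

$$N^{-1}\sum_{\xi_k\le T}\delta_{(\xi_k,u_k)}\ \longrightarrow\ d\xi\,du\quad\text{on }[0,T]\times\Delta.\tag{10}$$

To see this, note that by (9) in dimension $d-1$, only $O(K\ell^{d-2}\log\ell)=o(N)$ of these $k$ have $\min|k_i|\le\ell$. For the others, the sum may be replaced by an integral. In each of the $2^d$ orthants, substitute $|k_i|=e^{\lambda u_i}$, with $u\in\Delta$ and $e^\lambda=K\xi/(2\pi)^d$. The volume element becomes $K(2\pi)^{-d}\lambda^{d-1}d\xi\,du/(d-1)!$, and $\lambda/\ell\to1$.

By (9), at most $AN\xi$ frequencies have $\xi_k\le\xi$ when $\xi\le1$. This controls the region near $\xi=0$. It also extends (10) to integrands with a logarithmic singularity there.

From now on, $|a|$ denotes the coordinate sum of a non-negative vector $a$. Inequalities between vectors are coordinatewise.

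**Lemma 4** *Let $d\ge3$. The maximizer $t_*$ is unique and lies in $(1/d,1)$. It satisfies $F'(t_*)=d\,F(t_*)/(dt_*-1)$, and $F'$ decreases on $[t_*,1]$. The function*

$$p(u)=\big\{d/F'(\max(t_*,u_1,\dots,u_d))\big\}^{1/3}$$

*has $\int p\,du=I_d$, and*

$$\int_{u\le a}p^3\,du\le(|a|-1)_+\qquad\text{for all }a\in[0,\infty)^d.\tag{11}$$

**Proof:** The function $F$ is $C^1$, with $F'(1/d)=F'(1)=0$. So any maximizer is interior and satisfies the stated equation. That equation says that $F'(t_*)$ is the average of $F'$ over $[1/d,t_*]$. Hence $F'$ exceeds $F'(t_*)$ somewhere to the left of $t_*$.

Now $F'(t)$ is proportional to the volume of the slice $u_1=t$ of the convex set $\{u\in\Delta:u_1=\max_i u_i\}$. It is therefore log-concave, and so it decreases strictly on $[t_*,1]$. This also rules out a second maximizer. The value of $\int p\,du$ follows directly.

Let $\nu=p^3du$. For (11) we may assume $|a|>1$. Put $a^t=(\min(a_i,t))_i$. For $t\ge t_*$, symmetry and the definition of $p$ give

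$$\nu\{u\le a\}-\nu\{u\le a^t\}\le\sum_i\nu\{u_i=\max_l u_l\in(t,a_i]\}\le\sum_i(a_i-t)_+=|a|-|a^t|.$$

It is thus enough to find $t\ge t_*$ with $\nu\{u\le a^t\}\le|a^t|-1$.

If $|a^{t_*}|\le1$, choose $t$ with $|a^t|=1$. Otherwise take $t=t_*$ and write $a'=a^{t_*}$. The uniform measure of $\{u\le a'\}$ is symmetric and log-concave in $a'$, so it is at most $F(|a'|/d)$. By the definition of $t_*$,

$$\nu\{u\le a'\}\le\frac{dt_*-1}{F(t_*)}F(|a'|/d)\le|a'|-1 .\qquad∎$$

We shall repeatedly use

$$\int_0^\infty\frac{p^2\,d\xi}{\xi^2+p^2}=\frac{\pi p}2,\qquad\int_0^\infty\log\Big(1+\frac{p^2}{\xi^2}\Big)d\xi=\pi p.\tag{12}$$

We also use the change of variables

$$P\{g\in\mathcal A\}=E\Big[1_{\mathcal A}\big((\tau_kg_k)_k\big)\prod_k\tau_k\,e^{(1-\tau_k^2)g_k^2/2}\Big],\tag{13}$$

valid for a finite-dimensional standard normal $g$ and any $\tau_k>0$.

**Lemma 5** *Inequality (7) holds for $d\ge3$.*

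**Proof:** *High frequencies.* Let $K\ge T\ge1$. By (9) and (F4), the part of $S$ with $Te^j<\xi_k\le Te^{j+1}$ has expected norm at most $A(\ell+j)^{d/2}(KTe^j)^{-1/2}$. The sum over $j\ge0$ is at most $A\varepsilon_K/\sqrt T$. Fix $T$ so large that the part with $\xi_k>T$ has norm at most $\eta\varepsilon_K$ with probability at least $1/2$. That part is independent of the rest, so from now on we keep only the $k$ with $\xi_k\le T$.

*Shrinking the coefficients.* Choose $1/d=t_0<t_1=t_*<t_2<\dots<t_h=1$, and put

$$F_i=F(t_i)-F(t_{i-1}),\qquad\delta_i=d\,(t_i-t_{i-1}),\qquad p_i=(\delta_i/F_i)^{1/3}.$$

The $p_i$ are non-decreasing by Lemma 4. Take the partition so fine that $\sum F_ip_i\le(1+\eta)I_d$.

Put $k$ in group $i$ if the largest coordinate of $u_k$ lies in $(t_{i-1},t_i]$, extending the first interval downwards and the last upwards. For $k$ in group $i$, let $\tau_k=\xi_k/(\xi_k^2+p_i^2)^{1/2}$. Define the independent fields

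$$S_i=\sum_{k\text{ in group }i}\tau_k\omega_k^{-1}g_k\phi_k .$$

The degree of $S_i$ is at most $TK^{t_i}$. By (10) and (12), for large $K$ its variance is at most

$$\rho_i^2=\frac{\pi NF_i}{2p_iK^2}.$$

*The maximum over one small cube.* Fix a dyadic cube $Q_0$ with side in $(K^{-1/d}/2,K^{-1/d}]$, and call it generation $0$. For $i\ge1$, let generation $i$ consist of its dyadic subcubes with side in $(K^{-t_i}/(2\ell),K^{-t_i}/\ell]$. Each cube of generation $i-1$ contains $e^{\delta_i\ell+o(\ell)}$ cubes of generation $i$.

Let $x^{(i)}$ be the center of the generation $i$ cube containing $x$. By (F4),

$$E\sup_{x\in Q_0}|S_i(x)-S_i(x^{(i)})|=O(\varepsilon_K/\ell).$$

We bound the resulting field on a tree as in the generalized random energy model of Derrida (1985). The numbers $\beta_i=\sqrt{2\delta_i\ell}/\rho_i$ are proportional to $p_i^2$, so they are non-decreasing. Let $\Phi_0=0$ and

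$$\Phi_i=\beta_i^{-1}E\log\sum_x\exp\Big\{\beta_i\sum_{l\le i}S_l(x^{(l)})\Big\},$$

where $x$ runs over the centers of generation $i$.

Apply Jensen's inequality to $S_i$, conditionally on the earlier fields. Since $\beta^{-1}\log\sum_x e^{\beta v_x}$ is non-increasing in $\beta$, we get

$$\Phi_i\le\Phi_{i-1}+\frac{\delta_i\ell+o(\ell)}{\beta_i}+\frac{\beta_i\rho_i^2}2=\Phi_{i-1}+(1+o(1))F_ip_i\frac{\sqrt{\pi N\ell}}K .$$

Consequently $E\sup_{Q_0}\sum_iS_i\le(1+\eta+o(1))\varepsilon_K$.

The pointwise standard deviation of $\sum_iS_i$ is $O(\varepsilon_K/\sqrt\ell)$. By Gaussian concentration and symmetry, $\sup_{Q_0}|\sum_iS_i|\le(1+2\eta)\varepsilon_K$ has probability at least $1/2$ for large $K$. At most $2^dK$ translates of $Q_0$ cover the torus, so (F2) gives

$$P\Big\{\Big\|\sum_iS_i\Big\|\le(1+2\eta)\varepsilon_K\Big\}\ge2^{-2^dK}=e^{-o(N)}.\tag{14}$$

*Undoing the shrinkage.* The sum $\sum(1-\tau_k^2)g_k^2$ has $O(N)$ terms, with weights in $[0,1]$. It falls more than $N/\sqrt\ell$ below its mean with probability at most $e^{-cN/\ell}$. Since $d\ge3$, this is negligible beside the lower bound in (14).

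By (13), the probability that the retained part of $S$ has norm at most $(1+2\eta)\varepsilon_K$ therefore has logarithm at least

$$\sum_k\Big\{\log\tau_k+\frac{1-\tau_k^2}2\Big\}-o(N)\ \ge\ -\frac{\pi N}4\sum_iF_ip_i-o(N).$$

The last step uses (10), (12) and the fact that the summand is non-positive. This proves (7). ∎

For (8) we need a sharp form of the construction in Lemma 2. Put

$$b_*(\xi,u)=\frac{p(u)^2}{\xi\sqrt{\xi^2+p(u)^2}} .$$

Fix $\theta\in(0,1)$. Fix a smooth function $b\ge0$, compactly supported in $(0,\infty)\times\mathbb R^d$, with $b\le\theta b_*$ on $(0,\infty)\times\Delta$. Constants may now depend on $\theta$ and $b$. Set

$$b_k=b(\xi_k,u_k),\qquad v_k=\frac{4\ell}{\pi N}\xi_k^2b_k^2 .$$

For a vector $r$ of non-negative integers, *block* $r$ consists of the $k$ with $e^{r_i}\le|k_i|<e^{r_i+1}$ for all $i$. Let $\mathcal K$ be the union of the blocks with $\big||r|-\ell\big|\le A_0$, where $A_0$ is a constant so large that $b_k=0$ outside $\mathcal K$. There are $O(\ell^{d-1})$ such blocks. Moreover $\#\mathcal K=O(N)$, and $\omega_k\asymp K$ on $\mathcal K$.

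**Lemma 6** *Let $d\ge3$. There is a random function $M\ge0$ on the torus, determined by $g=(g_k)_{k\in\mathcal K}$, such that $E\int M\le1$ and*

$$E\sum_{k\in\mathcal K}\Big(\int M\phi_k-\sqrt{v_k}\,g_k\Big)^2=O(1).\tag{15}$$

**Proof:** Let $X=\sum_{\mathcal K}\sqrt{v_k}g_k\phi_k$. Write $\Gamma(x-y)$ for its covariance and $V=O(\ell)$ for its variance. For a vector $j$ of non-negative integers, let $X_j$ be the part of $X$ from the blocks $r\le j$, with covariance $\Gamma_j$ and variance $V_j$. There are $O(\ell^d)$ distinct fields $X_j$.

By (12), $\int\xi^2b_*^2\,d\xi=\pi p^3/2$. So (10) and (11) give

$$V_j\le2\theta^2(|j|-\ell)_++o(\ell).\tag{16}$$

This is uniform in $j$, because the limiting measure in $u$ has a continuous distribution function.

*Covariance bounds.* For $z\in[-\frac12,\frac12]^d$ with non-zero coordinates, put

$$\zeta_i=\log(1/|z_i|),\qquad s=s(z)=|\zeta|-\ell,\qquad W_r=\exp\Big\{-\sum_i(r_i-\zeta_i)_+\Big\}.$$

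Let $W=\sum_rW_r$, summed over the blocks of $\mathcal K$.

The sum of $e^{2\pi ik\cdot z}$ over any box inside block $r$ has modulus at most $A\prod_i\min(e^{r_i},1/|z_i|)\le AKW_r$. As a function of $(\log|k_i|)_i$, the weight $\xi_k^2b_k^2$ has bounded mixed derivatives, uniformly in $K$. Summation by parts in each coordinate shows that block $r$ contributes at most $A\ell^{2-d}W_r$ to $|\Gamma(z)|$. With $D(z)=\sum_{\mathcal K}e^{2\pi ik\cdot z}$, we therefore have

$$|D|\le AKW,\qquad|\Gamma|,\ |\Gamma_j|\le A\ell^{2-d}W.\tag{17}$$

To bound $W$, note that $\sum_i(r_i-\zeta_i)=-s+O(1)$ for every block of $\mathcal K$. Consider the blocks with $\sum_i(r_i-\zeta_i)_+\in[h,h+1)$, for an integer $h\ge0$. There are none unless $h\ge s_--O(1)$, where $s_-=\max(-s,0)$. Each $r_i$ lies in an interval of length $O(1+h+|s|)$, and $r_d$ is determined by the others up to $O(1)$. Summing over $h$ gives

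$$W\le A(1+|s|)^{d-1}e^{-s_-}.\tag{18}$$

For uniform $z$, the variables $\zeta_i-\log2$ are independent standard exponentials. So $s>-\ell$, and the density of $s$ is at most

$$AK^{-1}\ell^{d-1}(1+s_+)^{d-1}e^{-s}.\tag{19}$$

*Definition of $M$.* Take $\eta>0$ small and put $\gamma=(1-\theta^2)\eta/2$. Because $d\ge3$, (17) and (18) allow us to fix $\eta$ so that, for large $K$,

$$|\Gamma|\le(1+s_+)/2\quad\text{and}\quad|\Gamma_j|\le A\eta^{d-1}\ell\le\gamma\ell/2\qquad\text{whenever }s\le\eta\ell.\tag{20}$$

We remove the points at which a partial sum is too large, a standard device for multiplicative chaos (see Berestycki, 2017). Let

$$G(x)=\{X_j(x)\le V_j+\gamma\ell\text{ for all }j\},\qquad M(x)=1_{G(x)}e^{X(x)-V/2}.$$

Clearly $E\int M\le1$. Put $Z=M-1-X$ and $\Xi(x-y)=EZ(x)Z(y)$. Since $\int\phi_k=0$, the left side of (15) equals $\int D(z)\Xi(z)\,dz$. We split this integral in two.

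*The region $s\le\eta\ell$.* Without the indicator in $M$, we would have $\Xi=e^\Gamma-1-\Gamma$ exactly.

Weighting the probability by $e^{X(x)-V/2}$ moves the mean of $X_j(x)$ to $V_j$. Weighting it by $e^{X(x)+X(y)-V-\Gamma}$ moves that mean to $V_j+\Gamma_j$. Neither weighting changes covariances. By (20) and a union bound, $G(x)$ fails with probability at most $e^{-c\ell}$ under either weighting. The same holds with $x$ and $y$ exchanged. Under the first weighting, $1+X(y)$ has second moment $O(\ell^2)$.

Applying the Cauchy–Schwarz inequality to the cross terms, we obtain

$$|\Xi|\le(\Gamma^2+Ae^{-c\ell})e^{|\Gamma|}.$$

By (17)–(20), the term with $\Gamma^2$ contributes to $\int|D\Xi|$ at most

$$A\ell^{2(2-d)}\ell^{d-1}\int_{\mathbb R}(1+|s|)^{4d}e^{-3s_-+s_+/2-s}\,ds=O(\ell^{3-d}).$$

The other term contributes $\ell^{O(1)}e^{-c\ell}$, since $s>-\ell$.

*The region $s>\eta\ell$.* Take $j_i=\lceil\zeta_i+d\log\ell\rceil$. Every block not satisfying $r\le j$ has $W_r\le\ell^{-d}$, so $\Gamma-\Gamma_j=o(1)$. Bound $1_{G(x)}$ by $\exp\{V_j+\gamma\ell-X_j(x)\}$, and bound $1_{G(y)}$ by $1$. Computing the Gaussian expectation and using (16),

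$$EM(x)M(y)\le\exp\{V_j/2+\gamma\ell+\Gamma-\Gamma_j\}\le\exp\{\theta^2s+\gamma\ell+o(\ell)\}.$$

The remaining terms of $\Xi$ are $O(\ell)$, and $|D|\le AN$. By (19), this region contributes at most

$$\exp\{-(1-\theta^2)\eta\ell+\gamma\ell+o(\ell)\}=e^{-\gamma\ell+o(\ell)}.$$

Adding the two regions gives (15). ∎

**Lemma 7** *Inequality (8) holds for $d\ge3$.*

**Proof:** Let

$$\mathcal A=\Big\{\alpha\in\mathbb R^{\mathcal K}:\ \Big\|\sum_k\omega_k^{-1}\alpha_k\phi_k\Big\|\le\varepsilon_K,\ \|\alpha\|_2\le A_3\sqrt N\Big\}.$$

By (F1), if $A_3$ is a large enough constant,

$$P\{\|S\|\le\varepsilon_K\}\le P\{g\in\mathcal A\}+e^{-\pi I_dN}.\tag{21}$$

By Lemma 6 and Markov's inequality, there is an event of probability at least $(1-\theta)/2$ on which $\int M\le1/\theta$ and the sum in (15) is $O(1)$. On this event, integrate $\sum_k\omega_k^{-1}\alpha_k\phi_k$ against $M$. For all $\alpha\in\mathcal A$ we get

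$$\sum_k\omega_k^{-1}\sqrt{v_k}\,\alpha_kg_k\le\varepsilon_K/\theta+O(\sqrt N/K)=(1/\theta+o(1))\varepsilon_K .$$

In terms of $H(g)=\sup_{\alpha\in\mathcal A}\sum_kb_k\alpha_kg_k$, this says $H(g)\le\pi I_dN/(2\theta)+o(N)$. The function $H$ is $O(\sqrt N)$-Lipschitz, so its variance is $O(N)$. It follows that

$$EH(g)\le\frac{\pi I_dN}{2\theta}+o(N).\tag{22}$$

Define $\tau_k\in(0,1]$ by $b_k=1/\tau_k-\tau_k$. Let $\Phi(x)=\frac12\sum(1-\tau_k^2)x_k^2$ if $(\tau_kx_k)_k\in\mathcal A$, and let $\Phi(x)=-\infty$ otherwise. In the first case,

$$\begin{aligned}\Phi(x)-\tfrac12\|x-g\|_2^2&=\sum_k\Big\{b_k\tau_kx_kg_k-\tfrac12\tau_k^2(x_k-g_k)^2-\tfrac12(1-\tau_k^2)g_k^2\Big\}\\&\le H(g)-\tfrac12\sum_k(1-\tau_k^2)g_k^2 .\end{aligned}$$

So (13) and (F3) give

$$\log P\{g\in\mathcal A\}\le EH(g)-\sum_k\chi(b_k),$$

where $\chi$ is defined by $\chi(1/\tau-\tau)=\frac12(1-\tau^2)-\log\tau$. The function $\chi$ is continuous and increasing, with $\chi(0)=0$. By (10) and (22),

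$$\limsup_{K\to\infty}N^{-1}\log P\{g\in\mathcal A\}\le\frac{\pi I_d}{2\theta}-\iint\chi(b)\,d\xi\,du .$$

Now let $\theta\to1$, and let $b$ increase to $b_*$ almost everywhere. The value of $\tau$ corresponding to $b_*$ is $\xi/(\xi^2+p^2)^{1/2}$, so (12) gives $\iint\chi(b_*)=\frac{3\pi}4I_d$. The right side therefore tends to $-\frac\pi4I_d$. Together with (21), this proves (8). ∎

**Proof of Theorem 3:** Let $m$ be as in (6), and put $\rho=\sigma/\sqrt n$.

For the upper bound, let $a\ge0$ and let $z$ be standard normal. Then

$$(a+\rho z-\lambda)_+-a=\max(-a,\rho z-\lambda).$$

The square of this is at most $(\rho z-\lambda)^2$, and also at most $a^2+(\rho z-\lambda)_+^2$. So the risk is at most $\rho^2$ when $\lambda=0$, and in general it is at most

$$a\sqrt{\lambda^2+\rho^2}+\rho^2e^{-\lambda^2/(2\rho^2)}.$$

Level $j$ has $O((j+1)^{d-1})$ shapes, each with $2^j$ coefficients. By Lemma 1,

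$$R(\hat f_w,f)\le A2^mm^{d-1}\rho^2+A\sum_{j>m}j^{d-1}\Big\{2^{-j/2}\rho\sqrt{j-m}+2^j\rho^2e^{-2(j-m)}\Big\}.$$

This is $O(n^{-2/3}(\log n)^{d-1})$.

For the lower bound, let $\mu$ put mass $C2^{-m}$ at each of $2^m$ independent uniform points of $L$. Fix $Q\in\mathcal Q_m$. With probability at least $1/4$, no point falls in $Q$, and $a_Q=0$. With probability at least $2^{-d}/e$, exactly one point falls in $Q$ and $\Lambda_Q\ge4^{-d}$ there. In that case $a_Q\asymp2^{-3m/2}\asymp\rho$.

For any $a\asymp\rho$, the laws $N(0,\rho^2)$ and $N(a,\rho^2)$ have total variation distance bounded away from $1$. The risks of any rule $\delta_Q$ at $0$ and at $a$ therefore add up to at least $c\rho^2$. Hence its average risk under our prior is at least $c\rho^2$. Summing over $\mathcal Q_m$ and using (3) gives

$$c2^mm^{d-1}/n\asymp n^{-2/3}(\log n)^{d-1}.\qquad∎$$
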